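# The Number of Cones Needed for Optimizing over Efficient Sets with Random Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conical algorithm for minimizing a linear function over the efficient set of a linear program with a fixed number $k\ge2$ of criteria. The feasible set is an arbitrary polytope in the unit ball, and the criteria and the objective are independent standard Gaussian vectors. Let $M$ be the Gaussian width of the polytope and $\Gamma$ the expected modulus of the optimal value. With any prescribed probability less than one, every partition rule needs at least of the order of $(M/(1+\Gamma+\tau))^{k-1}$ cones to bring the lower bound within $\tau$ of the optimal value. The same holds for every method based on convex relaxations in the outcome space. For large $M$ we have $\Gamma=O(\sqrt{\log M})$, and regular bisection attains the above order when $\tau$ lies between a fixed multiple of $1+\Gamma$ and $M$. On the normalized $n$-cube, at fixed tolerance, the order is $n^{(k-1)/2}$, the square root of the expected number of efficient vertices.

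**Key words:** Optimizing over efficient sets, Conical algorithm, Average-case complexity, Lower bounds, Gaussian width

## 1. Introduction

Let $X\subset\mathbb R^n$ be a polytope and $c=(c_1,\dots,c_k)$ a linear map, $k\ge2$. Consider the problem

$$\max\ c_i(x)\ (i=1,\dots,k),\quad\text{s.t. } x\in X.\tag{MOP}$$

A point $x\in X$ is *efficient* if no $y\in X$ satisfies $c(y)\ge c(x)$ and $c(y)\ne c(x)$. It is *weakly efficient* if no $y\in X$ satisfies $c(y)>c(x)$. For a linear function $f$ and the efficient set $E_X$, we are concerned with

$$f^*=\min\{f(x):x\in E_X\}.\tag{P}$$

This problem goes back to Philip [8]; see [12] for a survey. The conical algorithm of Thoai [10], which extends that of Horst and Thoai [4], branches only in the outcome space $\mathbb R^k$. Its convergence is proved in [10], without a rate. In the random tests reported there, the number of iterations grows quickly with $k$ and shows no clear dependence on the size of $X$. One may therefore hope that, on random instances, a good partition rule needs a number of cones depending only on $k$ and the tolerance.

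The purpose of this article is to show that no such rule exists, and to determine what the number of cones depends on. We keep $X$ arbitrary, scaled to lie in the Euclidean unit ball, and take the coefficients of $c_1,\dots,c_k,f$ to be independent standard normal variables. Put

$$M=\mathbb E\max_{x\in X}\,g\cdot x,\qquad \Gamma=\mathbb E|f^*|,\qquad d=k-1,$$

where $g$ is a standard Gaussian vector in $\mathbb R^n$. The number $M$ is the *Gaussian width* of $X$. It can be of order $\sqrt n$, whereas $\Gamma=O(\sqrt{\log M})$ for large $M$. Fix $k$ and $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$, with constants independent of $n$, $X$ and $\tau$.

* Every run that raises the lower bound to $f^*-\tau$ generates $\Omega\big((M/(1+\Gamma+\tau))^d\big)$ cones. The apex, the partitions and the order of selection may be chosen with full knowledge of the data (Proposition 6).
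* For large $M$ and $0<\tau\le M$, regular bisection reaches this lower bound in $O\big((M/\tau)^d(1+1/\tau)^d\big)$ iterations. With a modified selection rule it also closes the gap between the two bounds to $\tau$ (Proposition 10).
* For $k=2$ and large $M$, the special partition rule of [10, Section 4] needs $O(M/\tau)$ iterations in the same sense, for every $\tau>0$ (Proposition 11).

Thus, at a tolerance proportional to $1+\Gamma$, the number of cones has order $(M/(1+\Gamma))^{k-1}$ on every sufficiently wide polytope. At this tolerance no partition rule improves on bisection by more than a constant factor.

We know of no earlier result of this kind for Problem (P). The closest work concerns the size of branch and bound trees for random binary programs (Dey, Dubey and Molinaro [1]), the number of Pareto optima under random linear criteria (Goyal and Rademacher [3]), and the clustering of boxes near a minimizer (Du and Kearfott [2]).

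Our geometric starting point is Milman's form of Dvoretzky's theorem ([7], [11, Chapter 11]): a Gaussian image of $X$ in fixed dimension is within distance $O(1)$ of a ball of radius $M$. This controls the boundary only down to angles of order $M^{-1/2}$. We need angles of order $M^{-1}$, and therefore estimate support points instead of support values. Counting points that no convex set can contain in pairs is a familiar device, used for instance in the hiding sets of Kaibel and Weltge [5].

Section 2 describes the algorithm and the random outcome set. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 treats two criteria, and the last section contains examples.

## 2. Formulation of the random problem

We write $B$ for the Euclidean unit ball, $e^i$ for the unit vectors, and $z^+$ for the componentwise positive part of $z$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on $k$, and also on $\delta$ and the bisection rule where these occur.

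### 2.1. THE ALGORITHM

We recall what is needed from [10, Section 3]. Let $Z=c(X)$ and $G=Z-\mathbb R^k_+$. The outer normals of $G$ are nonnegative. A point $x\in X$ is weakly efficient if and only if $c(x)\in\partial G$, that is, if and only if it maximizes $u\cdot c$ over $X$ for some $u\ge0$, $u\ne0$.

An *apex* is a point $v^0\in\operatorname{int}G$ such that $K^0=v^0+\mathbb R^k_+$ contains $Z\cap\partial G$. Let $S^0$ be the simplex with vertices $v^0+e^i$. A *cone* $K$ is the union of the rays from $v^0$ through a $d$-simplex in $S^0$. Its edges meet $\partial G$ in points $v^1,\dots,v^k$, called its *generators*. Let $V$ be the matrix with columns $v^i-v^0$. The convex set

$$R(K)=\Big\{v^0+V\lambda:\ \lambda\ge0,\ \sum_i\lambda_i\ge1\Big\}$$

contains $K\cap\partial G$, and the lower bound assigned to $K$ is

$$\mu(K)=\min\{f(x):x\in X,\ c(x)\in R(K)\}.\tag{1}$$

The computation of $v^i$ yields a weakly efficient point $x^i$ with $c(x^i)\ge v^i$. These points, and possibly others, are tested for efficiency. The upper bound $\beta_q$ at iteration $q$ is the least value of $f$ at the efficient points found so far.

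Each iteration selects a stored cone and partitions it. A new cone is discarded if its bound is at least the current upper bound, and is stored otherwise. The lower bound $\mu_q$ is the least $\mu(K)$ among the stored cones, or $\beta_q$ if none is stored.

We measure the thickness of a cone by

$$t(K)=\max\Big\{\sum_i\lambda_i:\ \lambda\ge0,\ v^0+V\lambda\in G\Big\},\qquad \theta(K)=1-\frac1{t(K)}.$$

This is one linear program, namely Problem (20) of [10] with $G$ in place of $Z$. We consider two selection rules, of which the first is that of [10].

* **(S1)** Select a stored cone with least $\mu(K)$.
* **(S2)** Select a stored cone with greatest $\theta(K)$.

### 2.2. THE RANDOM OUTCOME SET

From now on $X\subset B$, and $A$ is the standard Gaussian $(k+1)\times n$ matrix with $Ax=(c(x),f(x))$. Put

$$Y=AX,\qquad H(p)=\max_{y\in Y}p\cdot y\quad(p\in\mathbb R^{k+1}).$$

PROPOSITION 1. *Almost surely, every weakly efficient point is efficient.*

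*Proof.* Let $x$ maximize $u\cdot c$, where $u\ge0$ has nonempty support $I$. Suppose that $y\in X$ satisfies $c(y)\ge c(x)$ and $c(y)\neq c(x)$. Then $x$ and $y$ lie in the face $F$ of $X$ on which $u\cdot c$ is maximal, and $c_i(y)=c_i(x)$ for $i\in I$.

Restrict $(c_i)_{i\in I}$ to the direction space of $F$. The resulting Gaussian matrix has $y-x$ in its kernel and $(u_i)_{i\in I}$ in its left kernel, so it does not have full rank. This has probability zero for each of the finitely many pairs $(F,I)$. □

In particular, all the points $x^i$ pass the efficiency test. For fixed $p\neq0$, the maximizer of $p\cdot y$ over $Y$ is almost surely unique. We denote it by $y(p)$.

PROPOSITION 2. *For every unit vector $p$ and every $t\ge0$,*

$$\mathbb P\big(|y(p)-Mp|>\sqrt k+2t\big)\le3e^{-t^2/2}.$$

*Proof.* We use the Gaussian concentration inequality: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

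Write $A=pg^T+A'$, where $g=A^Tp$ and $A'=(I-pp^T)A$ are independent. Let $x$ maximize $g\cdot x$ over $X$. Then

$$y(p)-Mp=(g\cdot x-M)\,p+A'x .$$

The maximum $g\cdot x$ is a 1-Lipschitz function of $g$ with mean $M$. Hence $|g\cdot x-M|>t$ has probability at most $2e^{-t^2/2}$. Given $g$, the vector $A'x$ is $|x|\le1$ times a standard Gaussian vector in the $k$-dimensional space $p^\perp$. Hence $|A'x|>\sqrt k+t$ has probability at most $e^{-t^2/2}$. □

To pass from one direction to many, define for a unit vector $p$

$$\rho(p,r)=\sup\{|y-Mp'|:\ |p'|=1,\ |p'-p|\le r,\ y\in Y,\ p'\cdot y=H(p')\}.$$

Let $\rho^*$ be the same supremum taken over all unit vectors $p'$, and put $r_0=1/(4\sqrt{k+1})$.

PROPOSITION 3. *(i) For $0<r\le r_0$ and $t\ge1$,*

$$\mathbb P\big(\rho(p,r)>C(Mr+t)\big)\le Ce^{-t^2/2}.$$

*(ii) If $M\ge1/r_0$, then $\mathbb P(\rho^*>Ct)\le CM^ke^{-t^2/2}$ for $t\ge1$, and*

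$$\Gamma\le\mathbb E\rho^*\le C\sqrt{\log M}.$$

*Proof.* (i) Let $r'=2\sqrt{k+1}\,r\le1/2$. Let $Q$ consist of $p$ and the points $p\pm r'e^j$ $(j=1,\dots,k+1)$, and put

$$E=\max_{q\in Q}\big|y(q)-Mq/|q|\big|.$$

The convex function $\psi(q)=H(q)-Mp\cdot q$ has the subgradient $y(q)-Mp$ at $q\in Q$. Its norm is at most $b=E+2Mr'$. Hence $\psi\le\psi(p)+br'$ on $Q$, and so on $\operatorname{conv}Q\supset p+2rB$. Also $\psi\ge\psi(p)-br$ on $p+rB$.

It follows that every subgradient of $\psi$ at a point of $p+rB$ has norm at most $b(r'+r)/r$. For $y$ and $p'$ as in the definition of $\rho(p,r)$, the vector $y-Mp$ is such a subgradient. Thus $\rho(p,r)\le C(E+Mr)$, and Proposition 2 applies to $E$.

(ii) Cover the unit sphere by $CM^k$ caps of radius $1/M$ and use (i). Integrating the tail bound gives the estimate of $\mathbb E\rho^*$. A weakly efficient point $x$ maximizes $(u,0)\cdot Ax$ for some unit vector $u$. Therefore $|f(x)|\le|Ax-M(u,0)|\le\rho^*$, and so $|f^*|\le\rho^*$. □

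## 3. Lower bound for every partition rule

For $\gamma\ge0$, a *$\gamma$-cover* is a finite family of convex subsets of $\mathbb R^k$ with the following two properties.

* Its union contains $c(E_X)$.
* Every $x\in X$ whose outcome $c(x)$ lies in the union satisfies $f(x)\ge-\gamma$.

We shall find many efficient outcomes no two of which can lie in the same member of a $\gamma$-cover.

### 3.1. SEGMENTS FROM AN EFFICIENT OUTCOME

Define the constants

$$R_1=4\sqrt k,\quad D=R_1(R_1+1),\quad R_2=2\sqrt k\,D,\quad L=2\sqrt k\,(R_2+1),\quad h_0=R_2^{-3/2}.$$

Let $0<\sigma\le h_0M$ and $h=\sigma/M$. A *weight* is a unit vector $w\in\mathbb R^k$ with positive entries. For a weight $w$, put $p=(w,0)$ and write $y(p)=(z(w),f_0)$. Then $z(w)\in c(E_X)$.

Fix an orthonormal basis $b^1,\dots,b^k$ of $p^\perp$ with $b^k=e^{k+1}$. The $4k+1$ vectors $0$, $\pm R_1b^j$, $\pm R_2b^j$ are called *test vectors*. We call $w$ *$\sigma$-regular* if, for every test vector $v$,

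$$\Big|\,y(p+hv)-M\frac{p+hv}{|p+hv|}\,\Big|\le\frac\sigma4.\tag{2}$$

PROPOSITION 4. *Let $w$ be $\sigma$-regular, and let $z'\in Z$. Suppose that the projection of $z'-z(w)$ onto $w^\perp$ has length at least $L\sigma$. Then there is $x\in X$ with $c(x)\in[z(w),z']$ and $f(x)<-\sigma$.*

*Proof.* Let $y_0=y(p)$, and let $P$ be the orthogonal projection onto $p^\perp$. We use the affine coordinates

$$\xi(y)=\frac{P(y-y_0)}{\sigma},\qquad \zeta(y)=\frac{p\cdot(y_0-y)}{\sigma h}.$$

Note that $\zeta\ge0$ on $Y$. Split $\xi=(\xi_1,\xi_2)$ into its components in $w^\perp$ and along $e^{k+1}$. For $y=Ax$ we have

$$c(x)=z(w)+\sigma\xi_1-\sigma h\zeta\,w,\qquad f(x)=f_0+\sigma\xi_2.\tag{3}$$

For a test vector $v$, let $(\xi^v,\zeta^v)$ be the coordinates of $y(p+hv)$. Up to an additive constant, $(p+hv)\cdot y$ equals $\sigma h\,(v\cdot\xi-\zeta)$. Hence

$$v\cdot\xi(y)-\zeta(y)\le v\cdot\xi^v-\zeta^v\qquad(y\in Y).\tag{4}$$

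By (2), $\xi^v$ is within $1/2$ of $v/\sqrt{1+h^2|v|^2}$. The latter is within $h^2|v|^3/2\le1/2$ of $v$. Together with (4) for $y=y_0$, this gives

$$|\xi^v-v|\le1,\qquad 0\le\zeta^v\le v\cdot\xi^v\le|v|(|v|+1).\tag{5}$$

Consider the nonnegative convex function

$$\varphi(\xi)=\min\{\zeta(y):y\in Y,\ \xi(y)=\xi\}.$$

The convex hull of the points $\xi^v$ with $v=\pm R_1b^j$ has support function at least $R_1/\sqrt k-1=3$ in every unit direction. So it contains the ball $|\xi|\le3$. By (5), $\varphi\le D$ on this ball, and $\varphi$ is therefore continuous in its interior.

Next take $y'\in Y$ with outcome $z'$, and let $(\xi'_1,\xi'_2,\zeta')$ be its coordinates. By assumption $|\xi'_1|\ge L$. Choose $v=\pm R_2b^j$ with $j<k$ such that $v\cdot\xi'\ge R_2|\xi'_1|/\sqrt k$. From (4) and (5),

$$\zeta'\ge\frac{R_2|\xi'_1|}{\sqrt k}-R_2(R_2+1)\ge\frac{R_2|\xi'_1|}{2\sqrt k}=D|\xi'_1|.$$

The function $s\mapsto\varphi(s\xi'_1,-2)-s\zeta'$ is continuous on $[0,1/|\xi'_1|]$. It is nonnegative at the left endpoint and at most $D-D=0$ at the right endpoint, so it has a zero $s$.

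Consequently some $Ax\in Y$ has the coordinates $(s\xi'_1,-2,s\zeta')$. By (3),

$$c(x)=z(w)+s\,(z'-z(w)),\qquad f(x)=f_0-2\sigma.$$

Finally, $|f_0|\le\sigma/4$ by (2), so $f(x)<-\sigma$. □

### 3.2. THE SIZE OF A COVER

PROPOSITION 5. *Let $t\ge1$. With probability at least $1-36k\,e^{-t^2/2}$, for all $\gamma\ge0$, every $\gamma$-cover has at least*

$$C^{-1}\Big(\frac M{t+\gamma}\Big)^{d}$$

*members.*

*Proof.* Let $\sigma_j=2^{j+2}(\sqrt k+2t)$ for $j\ge0$. Whenever $\sigma_j\le h_0M$, fix a set $W_j$ of at least $C^{-1}(M/\sigma_j)^d$ weights with mutual distances at least $2(L+1)\sigma_j/M$.

By Proposition 2, a given weight fails to be $\sigma_j$-regular with probability at most $3(4k+1)e^{-4^jt^2/2}$. By Markov's inequality, half or more of the weights in $W_j$ fail with at most twice this probability. The sum of these bounds over $j$ is less than $36k\,e^{-t^2/2}$. We may thus assume that, for each such $j$, at least half of $W_j$ is $\sigma_j$-regular.

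Given $\gamma$, take the least $j$ with $\sigma_j\ge\gamma$. Then $\sigma_j\le C(t+\gamma)$. If $\sigma_j>h_0M$, the assertion holds because a cover is nonempty.

Otherwise let $w\ne w'$ be $\sigma_j$-regular weights in $W_j$. Their angle is at most $\pi/2$, so the projection of $w'$ onto $w^\perp$ has length at least $|w-w'|/\sqrt2$. By (2), the projection of $z(w')-z(w)$ onto $w^\perp$ has length at least

$$\sqrt2\,(L+1)\sigma_j-\sigma_j/2\ \ge\ L\sigma_j.$$

By Proposition 4, the segment $[z(w),z(w')]$ contains a point $c(x)$ with $x\in X$ and $f(x)<-\gamma$. No member of a $\gamma$-cover can therefore contain both endpoints. Hence the cover has at least $|W_j|/2$ members. □

PROPOSITION 6. *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following statements hold for every apex, every partition rule and every selection rule.*

*(i) For every $\tau\ge0$, a run that has reached $\mu_q\ge f^*-\tau$ has generated at least*

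$$C^{-1}\Big(\frac M{1+\Gamma+\tau}\Big)^{k-1}$$

*cones.*

*(ii) A run that stops by the relative test of [10, Section 5] with $\varepsilon\le1$ has generated at least $C^{-1}(M/(1+\Gamma))^{k-1}$ cones. This test is $\beta_q-\mu_q\le\varepsilon|\beta_q|$, or $\beta_q-\mu_q\le\varepsilon$ if $\beta_q=0$.*

*Proof.* Choose $t$ so that Proposition 5 fails with probability at most $\delta/2$. By Markov's inequality we may also assume that $|f^*|\le2\Gamma/\delta$.

(i) The stored and the discarded cones together cover $K^0$, so their sets $R(K)$ cover $c(E_X)$. A stored cone has $\mu(K)\ge\mu_q\ge f^*-\tau$. A discarded cone has $\mu(K)\ge f^*$, since every upper bound is at least $f^*$. By (1), the sets $R(K)$ form an $(|f^*|+\tau)$-cover, and Proposition 5 applies.

(ii) The test gives $\mu_q\ge2\beta_q\ge2f^*$ if $\beta_q<0$, and $\mu_q\ge-1$ otherwise. In both cases $\mu_q\ge f^*-|f^*|-1$. Apply (i) with $\tau=|f^*|+1$. □

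REMARK 1. Proposition 5 makes no reference to cones. It applies to every method that covers the efficient outcomes by convex sets, such as boxes, simplices or halfspaces, and bounds $f$ from below over their preimages in $X$. Its proof uses only that $X\subset B$ is compact and convex.

## 4. Upper bound for regular bisection

Throughout this section and the next, $M\ge M_0$, where $M_0$ is sufficiently large in terms of $k$ and $\delta$. By Proposition 3, the event

$$\mathcal E=\{\rho^*\le M/4\}$$

then has probability at least $1-\delta/3$. On $\mathcal E$ we have $\frac34MB\subset Z\subset\frac54MB$.

In this section we use the apex $v^0_i=\min\{c_i(x):x\in X\}$, as in [10, (8)]. On $\mathcal E$ its entries lie in $[-\frac54M,0]$, so that

$$v^0+\tfrac13MB\subset G,\qquad G\cap K^0\subset[-\tfrac54M,\tfrac54M]^k.\tag{6}$$

### 4.1. AN ERROR BOUND FOR THE OBJECTIVE

The difficulty is that $f$ is not a function of $c(x)$, and it may vary greatly between points with nearly equal outcomes. The next result controls this effect for every $X$.

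Let $\Delta=\{u\in\mathbb R^k_+:\sum_iu_i=1\}$. For $s\ne0$, define

$$\Psi(s)=\min_{u\in\Delta}\frac{H(u,s)-H(u,0)}s .$$

By convexity of $H$, we have $\Psi(-s)\le\Psi(s)$ for $s>0$.

PROPOSITION 7. *For every $s>0$, $\ \mathbb E[\Psi(s)-\Psi(-s)]\le CMs$.*

*Proof.* Put $a=(1,\dots,1,0)/\sqrt k$, $e=e^{k+1}$ and $\kappa=\sqrt{1+ks^2}$. Let $O$ be the rotation that fixes $\{a,e\}^\perp$ pointwise and satisfies

$$Oa=\frac{a-\sqrt k\,s\,e}\kappa,\qquad Oe=\frac{\sqrt k\,s\,a+e}\kappa.$$

For $u\in\Delta$ we have $(u,0)=q+a/\sqrt k$ with $q\perp a,e$. Hence

$$O(u,s)=q+\frac{\kappa a}{\sqrt k},\qquad O(u,0)=q+\frac1\kappa\Big(\frac a{\sqrt k}-se\Big).$$

It follows that

$$|O(u,s)-(u,0)|=|O(u,0)-(u,-s)|=\frac{\kappa-1}{\sqrt k}\le\frac{\sqrt k\,s^2}2.$$

Let $\widetilde\Psi$ be defined like $\Psi$, with $H\circ O$ in place of $H$. The function $H$ is Lipschitz with constant $M+\rho^*$. Therefore

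$$|\widetilde\Psi(s)-\Psi(-s)|\le\sqrt k\,s\,(M+\rho^*).$$

Since $O^TA$ has the same distribution as $A$, we have $\mathbb E\widetilde\Psi(s)=\mathbb E\Psi(s)$. Take expectations and use Proposition 3(ii). □

PROPOSITION 8. *Let $\tau>0$ and $\eta=\tau^2/(C_0M^2)$, where $C_0$ is sufficiently large in terms of $k$ and $\delta$. With probability at least $1-\delta/3$, the following holds for any apex satisfying (6) and any partition rule. If iteration $q$ selects a cone with $\theta(K)\le\eta$, then*

* *$\mu_q\ge f^*-\tau$ under (S1);*
* *$\beta_q-\mu_q\le\tau$ under (S2).*

*Proof.* Let $C$ be the constant of Proposition 7, and take $s=\delta\tau/(6CM)$. By Markov's inequality, with probability at least $1-\delta/3$,

$$\Psi(s)-\Psi(-s)\le\tau/2.\tag{7}$$

Choose $C_0$ so that $\frac52M\eta\le s\tau/4$. By (6),

$$0\le u\cdot(z-v^0)\le\tfrac52M\qquad(u\in\Delta,\ z\in G\cap K^0).\tag{8}$$

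Let $K$ be any cone with $\theta(K)\le\eta$.

We first bound $\mu(K)$. Let $x$ be feasible in (1). The ray from $v^0$ through $c(x)$ meets $\partial G$ at a point $z=v^0+\alpha(c(x)-v^0)$ with $1\le\alpha\le t(K)$. Let $u\in\Delta$ be normal to $G$ at $z$. By (8),

$$H(u,0)-u\cdot c(x)=(1-1/\alpha)\,u\cdot(z-v^0)\le s\tau/4.$$

On the other hand,

$$u\cdot c(x)-sf(x)\le H(u,-s)\le H(u,0)-s\Psi(-s).$$

Combining the two inequalities, we obtain

$$\mu(K)\ge\Psi(-s)-\tau/4.\tag{9}$$

We next bound $f$ from above. Let $u^*\in\Delta$ attain $\Psi(s)$. Every $x\in X$ satisfies

$$u^*\cdot c(x)+sf(x)\le H(u^*,s)=H(u^*,0)+s\Psi(s),$$

that is,

$$f(x)\le\Psi(s)+\frac{H(u^*,0)-u^*\cdot c(x)}s.\tag{10}$$

Let $x^*$ maximize $u^*\cdot c$ over $X$, and put $z^*=c(x^*)$. By Proposition 1 and (10), $f^*\le f(x^*)\le\Psi(s)$. Together with (7) and (9), this proves the assertion for (S1).

Under (S2), all stored cones have $\theta(K)\le\eta$. By (9), $\mu_q\ge\Psi(-s)-\tau/4$. In view of (7), it remains to show that $\beta_q\le\Psi(s)+\tau/4$.

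If $z^*$ lies in a discarded cone $K$, then $\beta_q\le\mu(K)\le f(x^*)\le\Psi(s)$.

Otherwise $z^*$ lies in a stored cone $K$. Write $z^*=v^0+V\lambda$ with $\lambda\geq0$ and $\alpha=\sum_i\lambda_i\in[1,t(K)]$. By (8),

$$\sum_i\frac{\lambda_i}\alpha\,u^*\cdot(z^*-v^i)=(1-1/\alpha)\,u^*\cdot(z^*-v^0)\le s\tau/4.$$

So some generator satisfies $H(u^*,0)-u^*\cdot v^i\le s\tau/4$. The associated point $x^i$ is efficient and has $c(x^i)\ge v^i$. Hence (10) gives $\beta_q\le f(x^i)\le\Psi(s)+\tau/4$. □

### 4.2. COUNTING THE THICK CONES

A bisection rule halves a simplex through the midpoint of an edge. We call it *regular* if the simplices of generation $\ell$ have diameter at most $C2^{-\ell/d}$. Maubach's rule [6], transferred to $S^0$ by an affine map, is an example: it divides a Kuhn simplex in $d$ generations into $2^d$ congruent copies of half the size.

PROPOSITION 9. *Fix a regular bisection rule and let $0<\eta\le r_0^2$. Outside an event of probability at most $\delta/3$, the following holds on $\mathcal E$. The infinite bisection tree contains at most*

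$$C\big(\eta^{-d/2}+(M\eta)^{-d}\big)$$

*cones with $\theta(K)>\eta$.*

*Proof.* Assume $\mathcal E$. By (6), the gauge of $G-v^0$ is Lipschitz with constant $3/M$, and on $S^0-v^0$ it lies between $1/(CM)$ and $C/M$. Hence the radial map from $S^0$ onto $\partial G\cap K^0$ multiplies distances by factors between $M/C$ and $CM$.

Let $K$ have generation $\ell$, and put $h=2^{-\ell/d}$. Its generators satisfy $|v^i-v^j|\le CMh$. Choose unit normals $u^i$ of $G$ at $v^i$, and write $v^i=z^i-n^i$ with $z^i\in Z$ and $n^i\ge0$. Then $z^i$ maximizes $u^i\cdot z$ over $Z$, and $u^i\cdot n^i=0$. Put

$$\epsilon_i=|z^i-Mu^i|\le M/4,\qquad \tilde v^i=Mu^i-n^i.$$

Then $|\tilde v^i-v^i|=\epsilon_i$ and $(\tilde v^i)^+=Mu^i$. Since taking positive parts is nonexpansive,

$$M|u^i-u^j|\le CMh+\epsilon_i+\epsilon_j.\tag{11}$$

Let $b=u^1\cdot(v^1-v^0)\ge M/3$ and $\omega=\max_ju^1\cdot(v^1-v^j)$. If $v^0+V\lambda\in G$ with $\lambda\ge0$, then $(b-\omega)\sum_i\lambda_i\le b$. Thus $\theta(K)\le\omega/b$. Moreover,

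$$u^1\cdot(v^1-v^j)\le(u^1-u^j)\cdot(v^1-v^j).$$

With (11), we obtain for some constant $C_1\ge1$

$$\theta(K)\le C_1h\Big(h+\frac{\max_i\epsilon_i}M\Big).$$

The generations with $h>\sqrt{\eta/(2C_1)}$ contain at most $C\eta^{-d/2}$ cones in total. In the remaining generations, $\theta(K)>\eta$ implies

$$\epsilon_i\ge\frac{M\eta}{2C_1h}\quad\text{for some } i.\tag{12}$$

To count these cones, observe that every $\tilde v^i$ belongs to the deterministic set

$$\Sigma=\{Mu-n:\ u,n\ge0,\ |u|=1,\ u\cdot n=0\}\cap[-2M,2M]^k.$$

Put $r=\max\{1,M\sqrt\eta\}$, so that $r\le r_0M$. The set $\Sigma$ lies on the boundary of the convex body $(MB-\mathbb R^k_+)\cap[-2M,2M]^k$. It therefore has an $r$-net $\mathcal N\subset\Sigma$ with at most $C(M/r)^d$ points. For $a\in\mathcal N$ define

$$\rho_a=r+\rho\big((a^+/M,0),\,r/M\big).$$

Proposition 3(i) gives $\mathbb E\rho_a^{2d}\le Cr^{2d}$. Hence, outside an event of probability at most $\delta/3$,

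$$\sum_{a\in\mathcal N}\rho_a^{2d}\le C(Mr)^d.\tag{13}$$

For a cone satisfying (12), choose $a\in\mathcal N$ with $|a-\tilde v^i|\le r$. Then $|u^i-a^+/M|\le r/M$, so $\epsilon_i+r\le\rho_a$. Consequently

$$|v^i-a|\le\rho_a,\qquad h\ge\frac{M\eta}{2C_1\rho_a}.$$

Fix $a$ and one of the remaining generations. Since $Mh\le r\le\rho_a$, the simplices of all cones of this generation having a generator in $a+\rho_aB$ lie in a ball of radius $C\rho_a/M$. They have disjoint interiors and volume $h^d\operatorname{vol}S^0$. So there are at most $C(\rho_a/(Mh))^d$ of them.

Summing this geometric progression over $h\ge M\eta/(2C_1\rho_a)$ gives at most $C(\rho_a^2/(M^2\eta))^d$ cones. By (13), the sum over $a\in\mathcal N$ is at most

$$C\Big(\frac r{M\eta}\Big)^d\le C\big(\eta^{-d/2}+(M\eta)^{-d}\big).\qquad\square$$

PROPOSITION 10. *Let $\delta\in(0,1)$, $M\ge M_0$ and $0<\tau\le M$. Use the apex of this section and a regular bisection rule. With probability at least $1-\delta$, within*

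$$C\Big(\frac M\tau\Big)^{k-1}\Big(1+\frac1\tau\Big)^{k-1}$$

*iterations the algorithm reaches $\mu_q\ge f^*-\tau$ under (S1), and $\beta_q-\mu_q\le\tau$ under (S2).*

*Proof.* Take $\eta$ as in Proposition 8, with $C_0\ge r_0^{-2}$. If no stored cone remains, then $\mu_q=\beta_q\ge f^*$ and both assertions hold. Otherwise, since no cone is selected twice, Proposition 9 bounds the number of iterations before a cone with $\theta(K)\le\eta$ is selected. Proposition 8 applies at that iteration. The three exceptional events have total probability at most $\delta$. □

REMARK 2. For fixed $\varepsilon>0$ and $\varepsilon(1+\Gamma)\le\tau\le M$, the bounds of Propositions 6 and 10 both have order $(M/\tau)^{k-1}$. For a fixed tolerance $\tau>0$, they differ at most by a factor $O((\log M)^{(k-1)/2})$. We do not claim that they match as $\tau\to0$.

## 5. The case of two criteria

For $k=2$, the implementation in [10, Section 4] uses the apex

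$$v^0=(c_1(\hat x^2),c_2(\hat x^1)),$$

where $\hat x^i$ maximizes $c_i$ over $X$. Then $K^0\cap\partial G=c(E_X)$. A cone with $t(K)=1$ is discarded. Any other selected cone is divided through a point $\bar z\in K\cap\partial G$ at which $t(K)$ is attained. This is the chord rule, and the counting argument below follows Rote's analysis of it [9].

PROPOSITION 11. *Let $k=2$, $\delta\in(0,1)$, $M\ge M_0$ and $\tau>0$. With probability at least $1-\delta$, within $CM/\tau$ iterations this implementation reaches $\mu_q\ge f^*-\tau$ under (S1), and $\beta_q-\mu_q\le\tau$ under (S2).*

*Proof.* On $\mathcal E$ we have $|v^0_i|\le M/4$, so (6) holds. By Proposition 8, it suffices to show that the partition tree has at most $5/\sqrt\eta$ cones with $\theta(K)>\eta$.

Assign the normals $e^1,e^2$ to the generators of $K^0$. When $K$ is divided, assign to $\bar z$ the outer unit normal $\bar u$ of the chord $[v^1,v^2]$. This vector is normal to $G$ at $\bar z$. For a cone $K'$, let $l(K')$ be the length of its chord and $\alpha(K')$ the angle between the normals assigned to its generators.

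Let $K'$ be the child of $K$ with generators $v^i$ and $\bar z$, and let $u^i$ be the normal assigned to $v^i$. Then

$$\theta(K)=\frac{\bar u\cdot(\bar z-v^i)}{\bar u\cdot(\bar z-v^0)}\le\frac3M\,(\bar u-u^i)\cdot(\bar z-v^i)\le\frac3M\,\alpha(K')\,l(K').\tag{14}$$

The generators of a subcone of $K$ lie in $R(K)$, so $\theta$ does not increase from parent to child. Thus the cones with $\theta(K)>\eta$, if there are any, form a subtree containing the root.

Take any finite part of this subtree that is a rooted tree, say with $N$ nodes. Their $N+1$ children outside this part partition $K^0$. By (14), each of these children has $\alpha l>M\eta/3$. Their angles sum to $\pi/2$, and by (6) their chord lengths sum to at most $5M$. The Cauchy–Schwarz inequality gives

$$(N+1)\sqrt{M\eta/3}\le\sqrt{5\pi M/2},$$

and hence $N\le5/\sqrt\eta$. □

## 6. Examples

In this section $k$ and $\delta$ are fixed. "The number of cones" refers to the lower bound of Proposition 6, valid for all rules, together with the upper bound of Proposition 10.

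**The cube.** For $X=n^{-1/2}[-1,1]^n$ we have $M=\sqrt{2n/\pi}$. We show that $\Gamma\le C$.

Let $a_1,\dots,a_n\in\mathbb R^k$ be the columns of the criterion matrix. Almost surely any $k$ of them are linearly independent. By a small perturbation of a supporting weight, every efficient vertex therefore has the form

$$n^{-1/2}\big(\operatorname{sign}(u\cdot a_j)\big)_{j\le n},\qquad u\in\mathbb R^k.$$

These sign patterns form a class of VC dimension at most $k$. Dudley's entropy bound for such classes [11, Sections 8.1 and 8.3] shows that the set of all these vectors has Gaussian width at most $C$. This set is symmetric and independent of $f$, and $f^*$ is attained at an efficient vertex. Hence $\Gamma\le C$.

Thus, for each fixed $\tau>0$, the number of cones has order

$$n^{(k-1)/2}.$$

For comparison, the hyperplanes $a_j^\perp$ divide $\mathbb R^k$ into $2\sum_{i<k}\binom{n-1}i$ cells. By symmetry, in expectation at least a fraction $2^{-k}$ of them meet the open positive orthant. The expected number of efficient vertices therefore has order $n^{k-1}$. The conical algorithm reduces this number to its square root, and no partition rule achieves a smaller order.

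**The simplex.** For $X=\operatorname{conv}\{e^1,\dots,e^n\}$, the width $M$ has order $\sqrt{\log n}$. By Proposition 3, $\rho^*\le C\sqrt{\log M}$ with probability at least $1/2$. On this event, weights at mutual distance greater than $2C\sqrt{\log M}/M$ expose different efficient vertices. So for large $n$ there are at least $\sqrt M$ efficient vertices with probability at least $1/2$.

The values of $f$ at the vertices are independent standard normal variables, independent of $c$. Hence $\Gamma\ge C^{-1}\sqrt{\log M}$, and the estimate of Proposition 3(ii) is attained. At a tolerance proportional to $\Gamma$, the number of cones has order

$$(\log n/\log\log n)^{(k-1)/2}.$$

**Polytopes with $m$ constraints.** The test problems in [10] have bounded feasible sets defined by $x\ge0$ and $m$ further inequalities. Such a set has at most $\binom{n+m}m$ vertices. After scaling into the unit ball, and for $m\le n$,

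$$M^2\le2\log\binom{n+m}m\le Cm\log(2n/m).$$

This order is attained by a product of simplices. Split the variables into $m$ blocks of nearly equal size and bound the sum over each block by $m^{-1/2}$. Then $X\subset B$ and $M^2\ge C^{-1}m\log(2n/m)$.

At fixed tolerance, the worst case over these feasible sets of width at least $M_0$ is therefore

$$\big(m\log(2n/m)\big)^{(k-1)/2}$$

cones, up to the logarithmic factor of Remark 2. For fixed $m$, the dependence on $n$ is only polylogarithmic. This agrees qualitatively with the weak dependence on $n$ in Table 1 of [10], although the distribution used for that table is not specified.
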